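# THE COMPLEXITY EXPONENTS OF NONSMOOTH FRANK-WOLFE AND SUBGRADIENT METHODS IN INFINITE-DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

The Frank-Wolfe method has access to the feasible set only through the minimization of linear functionals. C. Ilioi [8] extended it to convex functionals on a reflexive space, under a uniformity condition on the directional derivatives. That condition excludes kinks in the interior of the initial level set. We ask what can be achieved without it, and how the answer depends on the space. What error can be guaranteed for a Lipschitz convex functional, on a weakly compact convex subset of the unit ball, with $n$ linear minimizations and $m$ subgradients?

In Hilbert space the answer has the order $n^{-1/2}+m^{-1/2}$; see [11], [14] for the lower bounds and [20], [1] for methods. In a general space the known bounds involve two different invariants. The upper bounds use uniformly smooth or uniformly convex norms [6], [14]. The lower bounds use a fixed system of vectors, such as the basis of $\ell_p^d$, and depend on Rademacher type [11], [14], [19]. The two invariants agree in $L_p$, but can be far apart elsewhere. N. Srebro, K. Sridharan and A. Tewari [18] proved that renorming gives nearly optimal *online* methods. There, however, the adversary need not be consistent with one fixed problem. For ordinary minimization, Sridharan [19] asked whether the complexity can be bounded by the fat-shattering dimension, a quantity controlled by Rademacher type. A partial answer is given in [4].

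Our purpose is to determine both exponents in every infinite-dimensional Banach space. Let $p$ and $q$ be the limiting power types of smoothness and of convexity over all equivalent norms. We prove that the optimal worst-case error is

$$n^{-(1-1/p)+o(1)}+m^{-1/q+o(1)},$$

and the order is exact when $p$ and $q$ are attained. One method of Frank-Wolfe type achieves both exponents. The main contribution is the lower bound, which also covers randomized methods, parallel queries of any fixed width, and exact line searches. It follows that sparse approximate solutions can be much harder to find than their sparsity suggests, and that Sridharan's question has a negative answer in general. We also obtain the exponents for functionals with Hölder gradient, in spaces with a correspondingly smooth norm. Only oracle calls are counted, and the same norm measures the feasible set and the regularity of the functional.

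**1. The problem and description of the method.** Let $E\ne\{0\}$ be a real Banach space, and let $B_X$ denote the closed unit ball of a space $X$. We consider

(1) $$\min_{v\in K}J(v),$$

where $K\subset B_E$ is nonempty, convex and weakly compact, and $J:E\to R$ is convex and 1-Lipschitz. Two oracles are part of the problem. For $g\in E^*$, the first returns a minimizer of $g$ on $K$. For $v\in E$, the second returns $J(v)$ and an element of $\partial J(v)$.

A deterministic method is any rule which calls the oracles adaptively and then outputs a point $u\in E$. A randomized method is a probability mixture of such rules. We allow infeasible outputs and put

(2) $$\operatorname{err}(u)=\big(J(u)-\min_KJ\big)^++\operatorname{dist}(u,K).$$

For $n,m\geqslant1$, let $e_E(n,m)$ be the infimum of the worst-case expected error, over randomized methods making at most $n$ calls to the first oracle and $m$ to the second. We write $e_E(n,\infty)$ when $J$ and its oracle are completely known, and $e_E(\infty,m)$ when $K$ and its oracle are. Both are at most $e_E(n,m)$. Also $e_E(n,m)\leqslant2$, since one call supplies a feasible point.

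Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. For a Banach space $X\neq\{0\}$ define

(3) $$\beta_N(X)=\sup\ \mathbf E\Big\|\frac1N\sum_{i=1}^N\sigma_i\,x_i(\sigma_1,\ldots,\sigma_{i-1})\Big\|,\qquad \alpha(X)=\sup\{a:\beta_N(X)=O(N^{-a})\},$$

where the functions $x_i$ take values in $B_X$. The one-dimensional case shows that $0\leqslant\alpha(X)\leqslant1/2$.

A norm is *$r$-smooth*, $1<r\leqslant2$, if for some $C>0$ and all $v,w$

(4) $$|v+w|^r+|v-w|^r\leqslant2|v|^r+C|w|^r.$$

It is *$s$-convex*, $2\leqslant s<\infty$, if the reverse inequality holds with exponent $s$ and some $C>0$. Let $p(E)$ be the supremum of the $r$, and $q(E)$ the infimum of the $s$, realized by equivalent norms on $E$. If there are none, put $p(E)=1$, $q(E)=\infty$. We use the renorming theorem of G. Pisier in the following form ([15], §3; see also [16], [18]):

(5) $$\alpha(E)=1-1/p(E),\qquad\alpha(E^*)=1/q(E),$$

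and each of these numbers is positive if and only if $E$ is superreflexive. Moreover, an equivalent $r$-smooth norm gives $\beta_N(E)=O(N^{1/r-1})$, and an equivalent $s$-convex norm gives $\beta_N(E^*)=O(N^{-1/s})$.

The method uses a prediction rule which is known in online learning [17]. We include a proof.

**Lemma 1.** *For every $X$ and $N$ there is a rule which chooses $g_i\in B_{X^*}$ as a function of $z_1,\ldots,z_{i-1}$, so that for all $z_1,\ldots,z_N\in B_X$*

(6) $$\Big\|\sum_{i=1}^Nz_i\Big\|\leqslant\sum_{i=1}^N\langle g_i,z_i\rangle+2N\beta_N(X).$$

*Proof.* Put $U_0(v)=\|v\|$ and

$$U_{k+1}(v)=\sup_{x\in B_X}\tfrac12\big[U_k(v+2x)+U_k(v-2x)\big].$$

These functions are convex and 1-Lipschitz, and $U_N(0)=2N\beta_N(X)$. Let $Z$ be a random vector with finitely many values in $B_X$, and $Z'$ an independent copy. Jensen's inequality and the symmetry of $Z-Z'$ give

$$\mathbf EU_k(v+Z)-\|\mathbf EZ\|\leqslant\mathbf EU_k(v+Z-\mathbf EZ)\leqslant\mathbf EU_k(v+Z-Z')\leqslant U_{k+1}(v).$$

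By the Mazur-Orlicz form of the Hahn-Banach theorem, there is $g\in B_{X^*}$ with $U_k(v+z)-U_{k+1}(v)\leqslant\langle g,z\rangle$ for all $z\in B_X$. Take for $g_i$ the functional corresponding to $k=N-i$ and $v=z_1+\cdots+z_{i-1}$. Addition over $i$ gives (6). ∎

In a suitably renormed space, mirror descent is an explicit substitute for this rule [18].

We now describe the method, for reflexive $E$. As in the Euclidean method of K. Asgari and M. J. Neely [1], the argument $x$ of $J$ is separated from the feasible point $y$, and a multiplier $g$ links them. We give the two oracles separate clocks. Divide $[0,1)$ into $n$ equal intervals, on which $g(t)$ and $y(t)$ are constant. Divide it also into $m$ equal intervals, on which $x(t)$ and $\xi(t)$ are constant.

(a) At the start of an interval of the first partition, choose $g\in B_{E^*}$ by Lemma 1 with $X=E$, $N=n$. The inputs are the means of $(y-x)/2$ over the preceding intervals of that partition. Obtain a minimizer $y$ of $g$ on $K$.

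(b) At the start of an interval of the second partition, choose $x\in B_E$ by Lemma 1 with $X=E^*$, $N=m$. The inputs are the means of $(g-\xi)/2$ over the preceding intervals of that partition. Obtain $\xi\in\partial J(x)$.

Each choice uses only the past. The output is $u=\int_0^1y(t)\,dt\in K$.

**Theorem 1.** *If $E$ is reflexive, this method makes $n$ linear minimizations, uses $m$ subgradients, and satisfies*

(7) $$J(u)-\min_KJ\leqslant4\beta_n(E)+4\beta_m(E^*).$$

*Proof.* Let $u^*$ solve (1) and put $\bar x=\int_0^1x\,dt$. Since $\|u^*\|\leqslant1$, the two applications of (6) give

$$\|u-\bar x\|\leqslant\int_0^1\langle g,y-x\rangle\,dt+4\beta_n(E),\qquad\int_0^1\langle g-\xi,u^*-x\rangle\,dt\leqslant4\beta_m(E^*).$$

By convexity and the inequality $\langle g,y\rangle\leqslant\langle g,u^*\rangle$,

$$J(\bar x)-J(u^*)\leqslant\int_0^1\langle\xi,x-u^*\rangle\,dt\leqslant\int_0^1\langle g,x-y\rangle\,dt+4\beta_m(E^*).$$

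It remains to use $J(u)\leqslant J(\bar x)+\|u-\bar x\|$. ∎

**2. Optimality of the method.** A martingale with large norm does not directly give a hard problem. An exact oracle must return a best point, and this may be a late martingale difference which discloses the entire path. We therefore need vectors which cannot be detected from their predecessors.

Let $(b_1,\ldots,b_k)$ be a random sequence in $B_X$ with finitely many possible values. We call it *$\eta$-hidden* if, for every $j$ and every map $g:X^{j-1}\to B_{X^*}$,

(8) $$\mathbf E\,|\langle g(b_1,\ldots,b_{j-1}),b_j\rangle|\leqslant\eta.$$

It has *margin* $\theta>0$ if, for each of its values, some $h\in B_{X^*}$ satisfies $\langle h,b_j\rangle\geqslant\theta$ for all $j$. The functional $h$ may depend on the whole sequence.

We shall cut such sequences out of a long martingale. The cuts are made after the whole path is known, so the blocks need not be martingale differences. They remain hidden because there are few possible cuts. The first step is deterministic.

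**Lemma 2.** *Let $S_0,\ldots,S_N\in X$ satisfy $\|S_i-S_{i-1}\|\leqslant1$. Let $0<\gamma\leqslant1$, $0<\eta<1$, $k\geqslant1$, $\theta=(1-\eta)k^{\gamma-1}$, and suppose that*

$$\Lambda:=\max_{0\leqslant c<d\leqslant N}\frac{\|S_d-S_c\|}{(d-c)^\gamma}\geqslant\frac k\eta.$$

*Then there are $0\leqslant t_0<\cdots<t_k\leqslant N$ and $h\in B_{X^*}$ such that the vectors $D_j=S_{t_j}-S_{t_{j-1}}$ satisfy*

(9) $$\langle h,D_j\rangle\geqslant\theta\Lambda(t_j-t_{j-1})^\gamma\geqslant\theta\|D_j\|,\qquad j=1,\ldots,k.$$

*Proof.* Let $c,d$ attain the maximum, and choose $h\in B_{X^*}$ with $\langle h,S_d-S_c\rangle=\Lambda(d-c)^\gamma$. Put $t_0=c$. Let $t_j$ be the first integer $t\in(t_{j-1},d]$ for which

$$\langle h,S_t-S_{t_{j-1}}\rangle\geqslant\theta\Lambda(t-t_{j-1})^\gamma.$$

Suppose that fewer than $k$ intervals are completed. A completed interval of length $l$ contributes at most $\theta\Lambda l^\gamma+1$ to $\langle h,S_d-S_c\rangle$, by the minimality of its endpoint. The remaining interval, of length $l\geqslant0$, contributes at most $\theta\Lambda l^\gamma$. There are at most $k$ intervals altogether, so the concavity of $l^\gamma$ gives

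$$\Lambda(d-c)^\gamma\leqslant\theta\Lambda k^{1-\gamma}(d-c)^\gamma+k-1.$$

Hence $\eta\Lambda\leqslant k-1$, a contradiction. Thus $t_1,\ldots,t_k$ exist and the first inequality in (9) holds. The second follows from the definition of $\Lambda$. ∎

**Lemma 3.** *Let $0<a\leqslant1/2$, $0<\eta\leqslant1/2$, $k\geqslant1$, and suppose that for some $N\geqslant2$*

(10) $$\beta_N(X)\geqslant26\,k\,\eta^{-1}N^{-a}\sqrt{\ln N}.$$

*Then $X$ contains an $\eta$-hidden sequence of length $k$ with margin $\theta=(1-\eta)k^{-a}$.*

*Proof.* Put $\gamma=1-a\geqslant1/2$ and $A=N^a\beta_N(X)/2$. Then

(11) $$A\geqslant13k\eta^{-1}\sqrt{\ln N}\geqslant k/\eta\geqslant2,\qquad N\geqslant2A\geqslant2/\eta.$$

Choose functions $x_i$ as in (3) so that the sums $S_t=\sum_{i\leqslant t}\sigma_ix_i$ satisfy $\mathbf E\|S_N\|\geqslant\frac32AN^\gamma$. Since $\|S_N\|\leqslant N$, the event $G=\{\|S_N\|\geqslant AN^\gamma\}$ has probability at least $AN^{\gamma-1}/2\geqslant1/N$.

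For each path in $G$ we have $\Lambda\geqslant A$. Select cuts by Lemma 2 and put $b_j=D_j/\|D_j\|$. We give this sequence its distribution conditional on $G$. By (9) it has margin $\theta$, and

(12) $$\|D_j\|\geqslant\theta A\,(t_j-t_{j-1})^{1/2}.$$

To prove (8), fix $j$ and the map $g$. For each *fixed* system of cuts $\pi=(t_0,\ldots,t_k)$, define the blocks $D_i^\pi$ and their normalizations $b_i^\pi$ on all paths, with $b_i^\pi=0$ when $D_i^\pi=0$. The functional $g^\pi=g(b_1^\pi,\ldots,b_{j-1}^\pi)$ depends only on the first $t_{j-1}$ signs. Consequently

$$\langle g^\pi,D_j^\pi\rangle=\sum_{t_{j-1}<i\leqslant t_j}\sigma_i\langle g^\pi,x_i\rangle$$

is a sum of real martingale differences bounded by 1. With $\lambda^2=2(k+4)\ln N$, Azuma's inequality gives

$$\mathbf P\big\{|\langle g^\pi,D_j^\pi\rangle|>\lambda(t_j-t_{j-1})^{1/2}\big\}\leqslant2N^{-k-4}.$$

There are at most $N^{k+1}$ systems $\pi$. Conditionally on $G$, the union of these events therefore has probability at most $2N^{-2}\leqslant\eta/2$.

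Outside this union the estimate holds for all cuts, and in particular for the selected ones. Since $\theta\geqslant1/(2\sqrt k)$ and $\lambda^2\leqslant10k\ln N$, relations (11) and (12) then give

$$|\langle g(b_1,\ldots,b_{j-1}),b_j\rangle|\leqslant\frac\lambda{\theta A}\leqslant\frac{2\sqrt{10}\,k\sqrt{\ln N}}A\leqslant\frac\eta2.$$

The left side never exceeds 1, so (8) follows. ∎

**Lemma 4.** *If $X$ is infinite-dimensional, $k\geqslant1$, $\eta>0$ and $0<\theta<k^{-\alpha(X)}$, then $X$ contains an $\eta$-hidden sequence of length $k$ with margin $\theta$.*

*Proof.* We may decrease $\eta$. If $\alpha(X)<1/2$, choose $a\in(\alpha(X),1/2]$ and $\eta\leqslant 1/2$ with $(1-\eta)k^{-a}\geqslant\theta$. Condition (10) holds for some $N$, since otherwise $\alpha(X)\geqslant a$. So Lemma 3 applies.

If $\alpha(X)=1/2$, take $\eta$ with $(1-\eta)k^{-1/2}\geqslant\theta$, and an integer $d\geqslant\eta^{-2}$. Dvoretzky's theorem provides $kd$ vectors $e_i$ such that

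$$(1-\eta)|c|_2\leqslant\Big\|\sum c_ie_i\Big\|\leqslant|c|_2\qquad(c\in R^{kd}).$$

Divide them into $k$ groups of size $d$, and choose the $b_j$ independently, $b_j$ being uniform in the $j$-th group. Every $g\in B_{X^*}$ satisfies $\sum\langle g,e_i\rangle^2\leqslant1$, which gives (8). For $h$ take a Hahn-Banach extension of $(1-\eta)k^{-1/2}$ times the sum of the chosen coordinate functionals. ∎

The value $k^{-\alpha(X)}$ is the margin of the unit vector basis of $\ell_p^k$ for $p=p(X)$. Lemma 4 thus plays the part which the Maurey-Pisier theorem [12] plays for Rademacher type. It applies even when $X$ contains no uniformly isomorphic copies of these $\ell_p^k$.

We prove the lower bounds for stronger oracles than those of Section 1. In a *round of width $M$*, the method names a linear subspace $L$ of dimension at most $M$. For the first oracle, it receives the answers to all $g\in L$. For the second, it receives the germ of $J$ at every point of $L$. This includes the full subdifferentials and the directional derivatives used in [8]. An ordinary call is covered by width 1 and an exact line search by width 2. The use of decreasing offsets in the next proof goes back to [14]; compare [5], [7].

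**Lemma 5.** *Let $0<\delta\leqslant\theta/4$ and $P=1-3k^3M\eta/\delta$. Consider any randomized method using rounds of width $M$.*

(a) *Suppose that $E$ contains an $\eta$-hidden sequence of length $k=n$ with margin $\theta$. If the method knows $J$ and uses $n$ rounds of linear minimization, its worst-case expected error is at least $\frac12P(\theta-4\delta)$. The factor $\frac12$ can be omitted if its output is always feasible.*

(b) *Suppose that $E^*$ contains such a sequence of length $k=m+1$. If the method knows $K$ and uses $m$ rounds of the second oracle, its worst-case expected error is at least $P(\theta-4\delta)$.*

*Proof.* In each case we construct a distribution on finitely many problems. It suffices to bound the average error of a deterministic method. We extend its rules arbitrarily to all sequences of answers. Put $\delta_j=\delta(k+1-j)/k$.

(a) Take $J(v)=\|v\|$. Let $F$ be the finite-dimensional span of all possible values of the $b_j$, and write $\|g\|_F$ for the norm of the restriction of $g$ to $F$. Put $b_{k+1}=0$ and

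$$K_0=\frac1{1+\delta}\operatorname{conv}\bigcup_{j\leqslant k}(b_j+\delta_jB_F),\qquad K_1=\frac1{1+\delta}\operatorname{conv}\bigcup_{j\leqslant k+1}(b_j+\delta_jB_F).$$

Both sets are compact and lie in $B_E$, and $0\in K_1$. By the margin condition, every point of $K_0$ has norm at least $(\theta-\delta)/(1+\delta)\geqslant\theta-2\delta$. We use each set with probability $1/2$.

For each $g$ fix a minimizer $w(g)$ of $g$ on $B_F$. The oracle returns $(b_j+\delta_jw(g))/(1+\delta)$, where $j$ is the least admissible index minimizing

(13) $$\langle g,b_j\rangle-\delta_j\|g\|_F.$$

Consider also a *truncated run*, in which round $t$ is answered using only the indices $j\leqslant t$. The subspace $L_t$ named in that run is a function of $b_1,\ldots,b_{t-1}$. Let $H$ be the event

(14) $$|\langle g,b_j\rangle|\leqslant\frac\delta{3k}\|g\|_F\quad\text{for all }1\leqslant t\leqslant j\leqslant k\text{ and }g\in L_t.$$

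Choose an Auerbach basis in the space of restrictions to $F$ of elements of $L_t$, and extend its members to functionals in $B_{E^*}$. There are at most $M$ of them, and they depend only on $b_1,\ldots,b_{t-1}$. An element of norm at most 1 has coordinates of modulus at most 1 in this basis. Hence (8) gives, for $j\geqslant t$,

$$\mathbf E\sup\{|\langle g,b_j\rangle|:g\in L_t,\ \|g\|_F\leqslant1\}\leqslant M\eta.$$

Markov's inequality, summed over at most $k^2$ pairs $(t,j)$, shows that $\mathbf P(H)\geqslant P$.

On $H$, for $g\in L_t$, no index $j>t$ gives a smaller value in (13) than the index $t$, because $\delta_t-\delta_j\geqslant\delta/k$. By induction, the true runs on $K_0$ and on $K_1$ both coincide with the truncated run. They have a common output $u$, and

(15) $$\operatorname{err}_{K_1}(u)\geqslant\|u\|,\qquad\operatorname{err}_{K_0}(u)\geqslant\operatorname{dist}(u,K_0)\geqslant\theta-2\delta-\|u\|.$$

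Averaging proves the first assertion. If the output is always feasible, then $u\in K_0$, and the error on $K_1$ alone is at least $\theta-2\delta$.

(b) By Goldstine's theorem, for each value of the sequence there is $v\in B_E$ with $\langle b_j,v\rangle\leqslant-\theta+\delta$ for all $j$. Let $K$ be the unit ball of the span of these finitely many points. This set is not random. Put

(16) $$J=\max_{j\leqslant k}f_j,\qquad f_j(v)=\frac{\langle b_j,v\rangle+\delta_j(1+\|v\|)}{1+\delta}.$$

Each $f_j$ is convex and 1-Lipschitz, and $\min_KJ\leqslant-(\theta-3\delta)/(1+\delta)\leqslant-(\theta-4\delta)$. For ordinary calls, let the subgradient be selected by a fixed rule from the set $\partial J(v)$.

In the truncated run, answer round $t$ using $\max_{j\leqslant t}f_j$, and let $L_k$ be the span of the output $u$. Again $L_t$ depends only on $b_1,\ldots,b_{t-1}$. Define $H$ as in (14), with $v\in L_t\subset E^{**}$ and $\|v\|$ in place of $g$ and $\|g\|_F$. The same argument gives $\mathbf P(H)\geqslant P$.

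On $H$ we have $f_j\leqslant f_t-\delta/(2k)$ on $L_t$, for every $j>t$. Therefore

(17) $$J(v)=\max_{j\leqslant t}f_j(v)\quad\text{whenever }\operatorname{dist}(v,L_t)\leqslant\delta/(4k).$$

So the true and truncated runs coincide. Finally $J(u)\geqslant f_k(u)\geqslant0$, because $\delta_k=\delta/k$. The error on $H$ is at least $\theta-4\delta$. ∎

We can now state the main result.

**Theorem 2.** *Let $E$ be an infinite-dimensional Banach space, $p=p(E)$, $q=q(E)$. For all $n,m\geqslant1$,*

(18) $$e_E(n,\infty)\geqslant\tfrac12\,n^{1/p-1},\qquad e_E(\infty,m)\geqslant(m+1)^{-1/q}.$$

*These bounds remain valid when calls are replaced by rounds of any fixed finite width. For methods with feasible output, the factor $\frac12$ can be omitted. Moreover, for every $\varepsilon>0$ there is $C=C(E,\varepsilon)$ such that*

(19) $$\tfrac14\big(n^{1/p-1}+m^{-1/q}\big)\leqslant e_E(n,m)\leqslant C\big(n^{1/p-1+\varepsilon}+m^{-1/q+\varepsilon}\big).$$

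*If $E$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm, one can take $\varepsilon=0$.*

*Proof.* Apply Lemma 4 to $E$ and to $E^*$, and then Lemma 5. Let first $\eta\to0$, then $\delta\to0$, and then let $\theta$ increase to its limit. In view of (5), this proves (18) and its variants. Since $(m+1)^{-1/q}\geqslant\frac12m^{-1/q}$, the left inequality in (19) follows.

If $E$ is superreflexive, the right inequality and the last assertion follow from Theorem 1 and Pisier's theorem. Otherwise $p=1$, $q=\infty$, and the bound $e_E(n,m)\leqslant2$ suffices. ∎

In particular, reflexivity alone gives no uniform rate. If $e_E(n,\infty)<1/2$ for even one $n$, then $E$ is superreflexive, and the method of Section 1 converges at a polynomial rate.

The argument also gives a statement which includes finite-dimensional spaces, with constants independent of the dimension.

**Theorem 3.** *Let $E\neq\{0\}$ be any Banach space and $0<a\leqslant1/2$. If $e_E(k,\infty)<\frac14k^{-a}$ for some $k\geqslant1$, then*

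$$\beta_N(E)\leqslant5200\,k^5N^{-a}\sqrt{\ln N}\qquad\text{for all }N\geqslant2.$$

*If $e_E(\infty,k-1)<\frac12k^{-a}$ for some $k\geqslant2$, the same bound holds for $\beta_N(E^*)$.*

*Proof.* Suppose that the bound fails. Then Lemma 3 applies with $\eta=1/(200k^4)$. In Lemma 5 take $M=1$ and $\delta=1/(16k)$. We get $P=0.76$ and $\theta-4\delta\geqslant0.745\,k^{-a}$. Thus $P(\theta-4\delta)>\frac12k^{-a}$, contrary to the hypothesis. ∎

By (7), a sufficiently good guarantee for any method at one budget therefore bounds the corresponding error term of our method at all budgets.

**3. Applications.** We first compare the existence of sparse solutions with the cost of finding them. A space has *type 2* if $\mathbf E\|\sum\sigma_ix_i\|^2\leqslant T^2\sum\|x_i\|^2$ for some $T$ and all finite systems of fixed vectors. In such a space, every point of $K$ is within $O(n^{-1/2})$ of an average of $n$ extreme points. This is Maurey's sampling argument (see [6]), combined with the Krein-Milman theorem. Thus (1) has approximate solutions with $n$ terms and error $O(n^{-1/2})$.

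Spaces in which type and smoothness differ were found by R. C. James and G. Pisier (see [10], [16]). We use interpolation to obtain such spaces with a prescribed exponent.

**Theorem 4.** *For every $a\in[0,1/2)$ there is a reflexive space $E$ of type 2 such that, for all $n,m\geqslant1$,*

$$\tfrac12n^{-a}\leqslant e_E(n,\infty)\leqslant4n^{-a},\qquad(m+1)^{-a}\leqslant e_{E^*}(\infty,m)\leqslant4m^{-a}.$$

*Proof.* Let $X$ be a nonreflexive space of type 2 [10]. By James's criterion [9], for each $N$ there are $y_j\in B_X$ and $f_i\in B_{X^*}$, $1\leqslant i,j\leqslant2^{N+1}$, with $f_i(y_j)=1/2$ for $j\leqslant i$ and $f_i(y_j)=0$ for $j>i$. For a dyadic interval $Q$ of indices with $|Q|\geqslant4$ and consecutive quarters $Q_1,\ldots,Q_4$, put

$$x_Q=\frac1{|Q|}\Big(\sum_{Q_1}y_j-\sum_{Q_2}y_j-\sum_{Q_3}y_j+\sum_{Q_4}y_j\Big)\in B_X.$$

These vectors are linearly independent, since the $y_j$ are independent and the sign patterns are orthogonal. The number $f_i(x_Q)$ vanishes for $i\notin Q$. It is nonnegative on the left half of $Q$ and nonpositive on the right half, and the mean of its modulus over $Q$ is $1/16$.

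Choose $i$ uniformly, and let $Q^1\supset\cdots\supset Q^N$ be the intervals of this kind containing it. Put $\sigma_l=1$ or $-1$ according as $i$ lies in the left or right half of $Q^l$. These signs are independent and uniform, and $Q^l$ depends only on $\sigma_1,\ldots,\sigma_{l-1}$. We have

(20) $$\mathbf E\,f_i\Big(\sum_{l=1}^N\sigma_lx_{Q^l}\Big)=N/16.$$

Complexify $X$ with the norm $\sup_\phi\|x\cos\phi+y\sin\phi\|$ on pairs $(x,y)$. This preserves type 2 and the norms of real vectors and functionals. Let $F_N$ be the complex span of the $x_Q$, and let $H_N$ be the same space with the $x_Q$ declared orthonormal. On $H_N$ each $f_i$ has norm at most $\sqrt N$. Let $E_0$ and $E_1$ be the $\ell_2$-sums of the $F_N$ and of the $H_N$. Take the complex interpolation space $E=[E_0,E_1]_{2a}$, or $E=E_0$ if $a=0$, and regard it as a real space.

Complex interpolation commutes with finite $\ell_r$-sums. An operator with norms $C_0,C_1$ at the endpoints has interpolated norm at most $C_0^{1-2a}C_1^{2a}$ [3]. Hence $E$ has type 2, $\|x_Q\|_E\leqslant1$, and $f_i$, acting on the $N$-th summand, has norm at most $N^a$. By (20), $\beta_N(E)\geqslant N^{-a}/16$.

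Next consider the map which sends the $2^N-1$ values of the functions $x_i$ in (3) to $\sum\sigma_ix_i$. As a map from an $\ell_\infty$-sum into vector-valued $L_2$, it has norm at most $N$ for $E_0$ and at most $\sqrt N$ for $E_1$. Hence $\beta_N(E)\leqslant N^{-a}$, and $\alpha(E)=a$.

The space $E_0$ is reflexive, and for $a>0$ the space $E$ is superreflexive. Theorem 2 gives the lower bounds. For $a>0$ the upper bounds follow from (7), by letting the other budget tend to infinity. For $a=0$ they are trivial. ∎

Thus solutions with $O(\varepsilon^{-2})$ terms always exist in these spaces, while the number of linear minimizations needed has the order $\varepsilon^{-1/a}$. For $a=0$, no finite number guarantees an error below $1/2$.

The same spaces answer the question from [19], Section 10.1.2, as it is stated in [4]. Vectors $x_1,\ldots,x_d\in B_E$ are *$\varepsilon$-shattered* by $B_{E^*}$ if there are numbers $c_i$ such that, for every choice of signs, some $v\in B_{E^*}$ satisfies $\sigma_i(\langle v,x_i\rangle-c_i)\geqslant\varepsilon$ for all $i$. The largest such $d$ is the fat-shattering dimension. Averaging over signs gives $\varepsilon d\leqslant T\sqrt d$, so this dimension is at most $T^2\varepsilon^{-2}$. Nevertheless, for $a=0$ we have $e_{E^*}(\infty,m)\geqslant1$ for every $m$. The proof of Lemma 5(b) applies equally when $K$ is the whole unit ball. Hence the fat-shattering dimension cannot bound the subgradient complexity in general.

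Finally we return to the uniformity hypothesis of [8], in a quantitative form. For $1<\kappa\leqslant2$, define $e_E^\kappa$ as before, with the Lipschitz condition replaced by continuity and

(21) $$J(v+w)+J(v-w)-2J(v)\leqslant\|w\|^\kappa\qquad(v,w\in E).$$

By convexity, (21) implies that $J$ is differentiable and $J(v+w)\leqslant J(v)+\langle J'(v),w\rangle+\|w\|^\kappa$.

**Theorem 5.** *Suppose that $E$ is infinite-dimensional and has an equivalent $\kappa$-smooth norm, and let $p=p(E)$, $q=q(E)$. There is $c>0$, and for every $\varepsilon>0$ there is $C$, such that for all $n,m\geqslant 1$*

$$c\,n^{-\kappa(1-1/p)}\leqslant e_E^\kappa(n,\infty)\leqslant C\,n^{-\kappa(1-1/p)+\varepsilon},$$

$$c\,m^{1-\kappa-\kappa/q}\leqslant e_E^\kappa(\infty,m)\leqslant C\,m^{1-\kappa-\kappa/q+\varepsilon}.$$

*Proof.* Let $|\cdot|\geqslant\|\cdot\|$ be an equivalent $\kappa$-smooth norm. The second differences of $|\cdot|^\kappa$ are at most $C_1\|w\|^\kappa$ for some $C_1$. In the constructions of Lemma 5, take $\theta=\frac12k^{-\alpha(X)}$, where $X=E$ or $E^*$. Take $\delta=\theta/8$, and $\eta$ so small that $P\geqslant1/2$.

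For the first lower bound use $J=|\cdot|^\kappa/C_1$ in part (a). On $H$, either $\|u\|\geqslant\theta/4$ and the error on $K_1$ is at least $(\theta/4)^\kappa/C_1$, or $\operatorname{dist}(u,K_0)\geqslant\theta/2$ by (15). The expected error is thus at least a constant times $\theta^\kappa$.

For the second lower bound we use local smoothing, as in [7]. Denote the functional (16) by $f$, let $\rho=\delta/(8k)$, and put

$$f_\rho(v)=\inf_y\big\{f(y)+\rho^{1-\kappa}|v-y|^\kappa\big\},\qquad J=\rho^{\kappa-1}f_\rho/C_1.$$

An upper bound on second differences passes to an infimum, so the convex functional $J$ satisfies (21). Since $f$ is 1-Lipschitz, the infimum can be restricted to $\|v-y\|\leqslant\rho$, and $f-\rho\leqslant f_\rho\leqslant f$. Smooth the truncated maxima in the same way. By (17), the true and truncated runs still coincide on $H$. There the error is at least $\rho^{\kappa-1}(\theta-4\delta-\rho)/C_1$, which is at least a constant times $\theta^\kappa k^{1-\kappa}$.

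For the upper bounds put $A_t=t(t+1)/2$. We use the elementary inequalities

(22) $$t^rA_t^{1-r}\leqslant2t^{2-r}\quad(1<r\leqslant2),\qquad \tau^\kappa\leqslant\rho^\kappa+\rho^{\kappa-r}\tau^r\quad(r\geqslant\kappa,\ \rho>0,\ \tau\geqslant0).$$

Suppose first that $J$ is known. Choose an equivalent $r$-smooth norm $|\cdot|\geqslant\|\cdot\|$, with $r\geqslant\kappa$ as close to $p$ as desired. Following the construction in [2], let $\tilde J$ be the convex envelope of

$$v\mapsto\inf_x\big\{J(x)+\langle J'(x),v-x\rangle+\rho^{\kappa-r}|v-x|^r\big\}.$$

By (22), $J-\rho^\kappa\leqslant\tilde J\leqslant J$. The second differences of the infimum are at most $\Gamma\|w\|^r$, where $\Gamma=C_2\rho^{\kappa-r}$. The same holds for $\tilde J$, as one sees by translating all points of a convex combination by $\pm w$.

Apply the Frank-Wolfe method to $\tilde J$, from $u_0=0$, with steps $t/A_t$. The iterates $u_t$, $t\geqslant1$, are feasible, and the differences $\Delta_t=\tilde J(u_t)-\min_K\tilde J$ satisfy

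$$A_t\Delta_t\leqslant A_{t-1}\Delta_{t-1}+2^r\Gamma t^rA_t^{1-r}.$$

Hence $\Delta_n\leqslant16\Gamma n^{1-r}$. With $\rho=n^{1/r-1}$, the error for $J$ is $O(n^{-\kappa(1-1/r)})$.

Suppose now that $K$ is known. The required estimate is that of A. Nemirovski and Yu. Nesterov [13], and we verify it in the present setting. Choose an equivalent $s$-convex norm, with $s$ as close to $q$ as desired. A multiple $\psi$ of its $s$-th power satisfies

$$\psi\big(\tfrac{x+y}2\big)\leqslant\tfrac12\big(\psi(x)+\psi(y)\big)-\|x-y\|^s.$$

Put $\lambda=2m^{3-\kappa-\kappa/s}$ and $\Phi_0=\lambda\psi$. Let $z_t$ denote the minimizer of $\Phi_t$ on $K$, take $u_0=z_0$, and define

$$x_t=\frac{A_{t-1}u_{t-1}+tz_{t-1}}{A_t},\qquad\Phi_t=\Phi_{t-1}+t\,l_t,\qquad u_t=\frac{A_{t-1}u_{t-1}+tz_t}{A_t},$$

where $l_t$ is the tangent to $J$ at $x_t$. By (21) and (22), with $\rho=m^{-1/s}$, we have for $t\leqslant m$

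$$A_tJ(u_t)-A_{t-1}J(u_{t-1})\leqslant t\,l_t(z_t)+\lambda\|z_t-z_{t-1}\|^s+\frac\lambda m\leqslant\Phi_t(z_t)-\Phi_{t-1}(z_{t-1})+\frac\lambda m.$$

The last step uses the minimality of $z_{t-1}$ and the inequality for $\psi$. Summing, and using $l_t\leqslant J$, we obtain $A_m(J(u_m)-\min_KJ)\leqslant\lambda(1+\sup_{B_E}\psi)$. The error is $O(m^{1-\kappa-\kappa/s})$. ∎

Applied directly to a functional satisfying (21), the Frank-Wolfe method guarantees the error $O(n^{1-\kappa})$. Among the spaces of Theorem 5, this exponent is optimal exactly when $p(E)=\kappa$.
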